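\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand\R{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\den[1]{[\![#1]\!]}
\newcommand\cl[1]{\overline{#1}}
\newcommand\conv{\operatorname{conv}}
\newcommand\dist{\operatorname{dist}}
\newcommand\Up{\mathcal K}
\newcommand\COG{\mathbf{OG}(\mathbf{Int}(\mathbf{DCPO}))}

\title{The game theory of least fixpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Hedges' compact closed category of open games, all players can observe each other's moves, and the play is a least fixpoint. We determine what this feedback achieves in any game with compact metric action spaces and continuous payoffs, when a partial play is valued by its worst completion. An outcome is \emph{sustainable}, meaning that it is the outcome of an $\eps$-equilibrium for every $\eps > 0$, if and only if it lies in no \emph{trap}, an obstruction defined in the underlying classical game. Traps obstruct every choice of domains, and when there is none the equilibria need no threat of nontermination.

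On connected action spaces a trap yields a blocking coalition, so the whole $\alpha$-core is sustainable. On convex action spaces a strict form of the core is attained by exact Nash equilibria. Every game with connected action spaces and at most three players has a Pareto efficient sustainable outcome, and this fails for four players. For finite games in mixed strategies, sustainability is decidable in polynomial space.
\end{abstract}

\section{Introduction}

Game theory and semantics have different ways of dealing with a circular definition. Suppose that each of two players will cooperate if the other does. A game theorist can break the circle by letting the players inspect each other's programs or contracts, and the result is a folk theorem: every feasible and individually rational payoff occurs in equilibrium \cite{Ten,KKLS}. A semanticist takes the least fixpoint, and the result is that both players wait forever.

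Hedges \cite{Hed} brought the second approach into game theory. He built a compact closed category $\COG$ of open games \cite{GHWZ}, in which moves lie in directed-complete partial orders (DCPOs), strategies are Scott-continuous, and a player's move can be fed back into the observations that determine it. He analysed one example, matching pennies over flat domains, and left for future work the task of understanding these games in terms of classical game theory. In this paper we do this for the games in which every player observes all the others. We ask which outcomes of a classical game can be reached in equilibrium, over any domains at all.

Fix a game with players $N = \{1, \dots, n\}$, $n \geq 2$, nonempty compact metric action spaces $A_i$, and continuous payoffs $u_i$ on $A = \prod_i A_i$. A \emph{box} is a product $V = \prod_i V_i$ of nonempty sets $V_i \subseteq A_i$. We write $V_{-i}$ for the product of the factors other than $V_i$, and $u_i(a,b)$ for the payoff when $i$ plays $a$ and the others play $b$.

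\begin{definition}
A \emph{trap} for $x \in A$ is an open box $V \neq A$ containing $x$ such that
\[ u_i(a,b) > u_i(x) \qquad \text{for all } i \in N,\ a \in A_i \setminus V_i,\ b \in \cl{V_{-i}}. \]
\end{definition}

A computation of $x$ from $\bot$ must enter $V$ at a finite stage, and whoever enters last would rather stay outside. Our first theorem says that this is the only obstruction. If partial plays are valued by their worst completion, then $x$ is \emph{sustainable}, that is, the outcome of an $\eps$-equilibrium for every $\eps > 0$, exactly when it has no trap (theorem \ref{thm:duality}).

Only single players deviate in these games. Nevertheless the obstruction belongs to cooperative game theory. Recall that a nonempty coalition $S \subseteq N$ \emph{blocks} $x$ if it has a joint action $a_S$ with $u_i(a_S, b) > u_i(x)$ for all $i \in S$ and all $b \in A_{N \setminus S}$. The outcomes that no coalition blocks form Aumann's \emph{$\alpha$-core} \cite{Aum}.

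\begin{proposition}\label{prop:block}
Suppose that the $A_i$ are connected and $V$ is a trap for $x$. Then the coalition $S = \{ i : V_i \neq A_i \}$ blocks $x$.
\end{proposition}

\begin{proof}
For $i \in S$, connectedness gives a point $a_i \in \cl{V_i} \setminus V_i$. Whatever the others do, at $a_S$ each member of $S$ is outside $V_i$ while everybody else is in $\cl{V_{-i}}$.
\end{proof}

So on connected action spaces the whole $\alpha$-core is sustainable. On convex action spaces we remove the $\eps$ for a strict form of the core, using plays that may converge only in the limit (theorem \ref{thm:exact}). We then ask whether feedback always makes an efficient outcome possible. On connected action spaces the answer is yes for up to three players, even when the core is empty, and no for four or more (theorems \ref{thm:three} and \ref{thm:four}). For finite games in mixed strategies we show that a trap can be described by finitely many real numbers, so that sustainability is decidable (theorem \ref{thm:mixed}). Finally we extend the characterisation to arbitrary observation graphs, where our equilibria do threaten nontermination (theorem \ref{thm:graph}).

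The closest earlier work is on gradual commitment. For monotone games with positive spillovers \cite{Gal}, Matthews \cite{Mat} related the limits of equilibrium paths to a set he called the undercore. We will see that traps extend the undercore to games with no order structure. Deng and Conitzer \cite{DC} let two players of a finite game alternately discard strategies. They proved NP-completeness when pure strategies are discarded, and a folk theorem with an approximation algorithm when mixed strategies are discarded. The two-player case of theorem \ref{thm:three} is an analogue of the latter. Related models appear in \cite{DI} and, with side payments, in \cite{GOC}. The idea of committing in small steps comes from this literature. What we add is an exact obstruction for arbitrary continuous games with any number of players, and its consequences. Several of these papers obtain subgame perfection, whereas we use Nash equilibrium, as \cite{Hed} does.

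Gudmundsson and Hougaard \cite{GH} study reaction functions on finite sets with arbitrary fixpoints. With four players every outcome is then an equilibrium outcome, since having no fixpoint can be used as a threat. Heitzig \cite{Hei} implements the core of public good games by conditional commitments, using strong equilibrium. Termination also constrains programs that simulate each other \cite{Oes}, and Cooper, Oesterheld and Conitzer \cite{COC} prove a failure of the folk theorem in their model of such programs.

The last section works through a public good game. One of its efficient outcomes is reached in exact equilibrium, but only by an infinite play. Another is efficient and strictly individually rational, and is not sustainable.

\section{Feedback games}

A partial move is partial information about an action. The standard domain of such information is the \emph{upper space} $\Up(A_i)$ of nonempty compact subsets of $A_i$ under reverse inclusion \cite{Eda}. Its directed suprema are intersections. By compactness, the members of $\Up(A_i)$ contained in a given open set form a Scott-open set. Since we want our negative results to be independent of the choice of domain, we make the following definition.

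\begin{definition}
A \emph{presentation} of $A_i$ is a pointed DCPO $X_i$ with a Scott-continuous map $\den{-} : X_i \to \Up(A_i)$ such that $\den\bot = A_i$, and with the following property: if $O$ is Scott-open, $d \in O$ and $a \in \den d$, then there is $e \in O$ with $\den e = \{a\}$. An element $e$ is \emph{total} if $\den e$ is a singleton.
\end{definition}

The last property says that an action that has not been ruled out can still be played. Examples are the flat domain on a finite set, the closed subintervals of a compact interval, and $\Up(A_i)$ itself. We will also use the \emph{stream presentation}, in the style of Kahn \cite{Kah}. Its elements are the finite and infinite sequences $C^1 \supseteq C^2 \supseteq \cdots$ in $\Up(A_i)$ under the prefix order. We set $C^0 = A_i$, and a stream denotes $\bigcap_m C^m$. This is a presentation because a Scott-open set containing $d$ contains a finite prefix of $d$, to which we can append $\{a\}$.

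Given presentations $X_i$, let $X = \prod_i X_i$ and $\den d = \prod_i \den{d_i}$. The \emph{feedback game} is the following scalar in $\COG$, where $\mathcal D_{X_i | X_{-i}}$ is the decision of player $i$ and $\pi$ gives each player a copy of the others' moves.
\begin{center} \begin{tikzpicture}
	\node (p) [draw, minimum height=1cm] at (-2.5, 0) {$\pi$};
	\node (D) [draw, minimum height=1.6cm] at (0, 0) {$\bigotimes_i \mathcal D_{X_i | X_{-i}}$};
	\node (c) [circle, scale=.5, fill=black] at (2.5, .5) {};
	\node (U) [draw, minimum height=.9cm] at (4.5, .5) {$U$};
	\coordinate (r) at (5.7, -.5);
	\draw [->] (p) to (D);
	\draw [->] (D.east |- c) to node [above] {$X$} (c);
	\draw [->] (c) to (U);
	\draw [->, rounded corners] (c) -- (2.5, 1.4) -- (-3.5, 1.4) -- (-3.5, 0) -- (p);
	\draw [->, rounded corners] (U) -- (5.7, .5) -- (r) -- (D.east |- r);
\end{tikzpicture} \end{center}
Payoffs lie in the interval domain, with $U_i(d) = [\min u_i(\den d), \max u_i(\den d)]$. In \cite{Hed} the preference order on intervals is left open. We compare lower endpoints, so a partial play is worth $\underline u_i(d) = \min u_i(\den d)$, the payoff of its worst completion.

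We now unpack the diagram, after which no category theory is needed. A strategy profile is a family of Scott-continuous maps $\sigma_i : X_{-i} \to X_i$, which we view as one map $\sigma : X \to X$. Its \emph{play} is the least fixpoint $d^* = \bigsqcup_t d^t$, where $d^t = \sigma^t(\bot)$. It has \emph{outcome} $x$ if $\den{d^*} = \{x\}$. If player $i$ makes the move $e$, the others respond with the least fixpoint
\[ \rho_i(e) = \mu z .\, \sigma(e, z)_{-i} \in X_{-i}, \]
which is Scott-continuous in $e$, and she receives $k_i(e) = \underline u_i(e, \rho_i(e))$. These are the history and continuation in the context of her decision. By Beki\'c's lemma \cite{Bek}, whichever strategy she uses the play has the form $(e, \rho_i(e))$, and constant strategies give all such pairs.

A profile with outcome $x$ is an \emph{$\eps$-equilibrium} if $k_i(e) \leq u_i(x) + \eps$ for all $i$ and $e$. For $\eps = 0$ this is the equilibrium condition of \cite{Hed}, and we speak of an \emph{exact equilibrium}.

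\begin{definition}
An outcome $x$ is \emph{sustainable} if for every $\eps > 0$ it is the outcome of an $\eps$-equilibrium over some presentations of the $A_i$.
\end{definition}

\begin{lemma}\label{lem:total}
If $k_i(e) \leq c$ for all total $e$, then $k_i(e) \leq c$ for all $e$.
\end{lemma}

\begin{proof}
We have $k_i(e) > c$ exactly when $\den{(e, \rho_i(e))}$ is contained in the open set $\{u_i > c\}$. So these $e$ form a Scott-open set, which contains a total element if it is nonempty.
\end{proof}

Call a profile \emph{responsive} if $\rho_i(e)$ is total in every coordinate whenever $e$ is total, for every $i$. Such a profile never punishes an action by refusing to terminate. By lemma \ref{lem:total}, the responsive $\eps$-equilibria stay the same if partial plays are given any values below $\underline u_i$. This includes the convention in the example of \cite{Hed}, where a partial play is worse than every total one.

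All our negative results come from the next lemma. It is a domain-theoretic form of the last-mover argument familiar from fair exchange \cite{EY}.

\begin{lemma}\label{lem:last}
Let $\sigma$ be an $\eps$-equilibrium with outcome $x$, where $\eps \geq 0$. For all $t$, $i$ and $a \in \den{d^t_i}$ there is $b \in \den{d^{t+1}_{-i}}$ with $u_i(a,b) \leq u_i(x) + \eps$.
\end{lemma}

\begin{proof}
First, $d^s_{-i} \sqsubseteq \rho_i(d^t_i)$ for all $s \leq t+1$. This is clear for $s = 0$, and if it holds for some $s \leq t$ then
\[ d^{s+1}_{-i} = \sigma(d^s)_{-i} \sqsubseteq \sigma(d^t_i, \rho_i(d^t_i))_{-i} = \rho_i(d^t_i). \]
Hence $\den{\rho_i(d^t_i)} \subseteq \den{d^{t+1}_{-i}}$. If there is no suitable $b$, then $d^t_i$ belongs to the Scott-open set
\[ O = \{ e : u_i(a,b) > u_i(x) + \eps \text{ for all } b \in \den{\rho_i(e)} \}. \]
So some $e \in O$ denotes $\{a\}$. Then $k_i(e) > u_i(x) + \eps$, a contradiction.
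\end{proof}

\section{Ladders}

To construct equilibria we need to know which deviations can still be punished when the players are confined to a box. For $w \in \R^N$ and a box $V$, put
\[ \Phi_w(V)_i = \{ a \in A_i : u_i(a,b) < w_i \text{ for some } b \in V_{-i} \}. \]
This set is open, depends only on $V_{-i}$, and grows with $V$. We write $\Phi_w(V)$ for the product of these sets.

\begin{definition}
Let $w \geq u(x)$. A \emph{$w$-ladder} to $x$ is a sequence of compact boxes $A = K^0 \supseteq K^1 \supseteq \cdots$ with intersection $\{x\}$, such that for all $t$ and $i$,
\[ \cl{K^t_i \setminus K^{t+1}_i} \subseteq \Phi_w(K^{t+1})_i. \]
\end{definition}

In words, every action given up at a step can be punished using actions that survive the step.

\begin{proposition}\label{prop:ladder}
Given a $w$-ladder to $x$, there is a responsive profile over the stream presentations that has outcome $x$ and satisfies $k_i(e) \leq w_i$ for all $i$ and $e$.
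\end{proposition}

\begin{proof}
Call a triple $(i, s, C)$ with $C \in \Up(A_i)$ \emph{decisive} if some $b \in K^{s+1}_{-i}$ satisfies $u_i(a,b) \leq w_i$ for all $a \in C$. For each decisive triple fix one such $b$, its \emph{punishment}.

Player $j$ first pads every finite total input with infinitely many copies of the singleton it denotes. This is a Scott-continuous operation. She writes her entry number $m+1$ once all padded inputs have $m$ entries, by the following rule.
\begin{itemize}
	\item If the first $m$ entries of each other player $i$ are $K^1_i, \dots, K^m_i$, she writes $K^{m+1}_j$.
	\item Otherwise let $r \leq m$ be the first position at which another player leaves the ladder, let $i$ be the least player who does so there, and let $C^1, C^2, \dots$ be the entries of $i$. Put $s(q) = \max \{ s \leq q : C^q \subseteq K^s_i \}$. If $(i, s(q), C^q)$ is decisive for some $q$ with $r \leq q \leq m$, she writes $\{b_j\}$, where $b$ is the punishment for the first such $q$. If not, she writes $K^{s(m)+1}_j$.
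\end{itemize}
Since $s(r-1) = r-1$ and $s$ is nondecreasing, her entries are nested. Each depends on finite prefixes of the padded inputs, so the strategy is Scott-continuous. In the play everybody writes out the ladder, so the outcome is $x$.

Now let $i$ make a total move denoting $\{a\}$, with padded entries $C^1, C^2, \dots$. Each stream in the response is infinite or longer than the shortest padded input to it, so all of them are infinite. If $i$ never leaves the ladder, the result is $x$. Otherwise the others follow the ladder up to and including the position $r$ where she leaves it, so they all identify the same $i$ and $r$. If a decisive triple occurs, they all play the same punishment $b$, and $u_i(a,b) \leq w_i$.

Suppose that no decisive triple occurs. We claim that $s(q) \to \infty$. If instead $s(q) = s$ for all large $q$, then $C^q$ meets $K^s_i \setminus K^{s+1}_i$ for all large $q$. The $C^q$ shrink to $a$, so $a$ lies in the closure of this set, and there is $b \in K^{s+1}_{-i}$ with $u_i(a,b) < w_i$. By continuity the same inequality holds throughout $C^q$ for large $q$, giving a decisive triple. This proves the claim. It follows that $a = x_i$ and that the response denotes $\{x_{-i}\}$.

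In every case the response is total and $i$ receives at most $w_i$. Lemma \ref{lem:total} covers partial moves.
\end{proof}

\section{Traps}

A ladder is climbed downwards from $A$, but it is found by working upwards from $x$. If the search gets stuck, the set it has reached is a trap. This is modelled on Conley's duality between chains and attractors \cite{Con}.

\begin{lemma}\label{lem:dichotomy}
Suppose that $w_i > u_i(x)$ for all $i$, and let $V = \bigcup_k \Phi_w^k(\{x\})$. Then $V$ is an open box containing $x$, we have $\Phi_w(V) = V$, and $u_i \geq w_i$ on $(A_i \setminus V_i) \times \cl{V_{-i}}$. If $V = A$, there are compact boxes $A = K^0 \supseteq K^1 \supseteq \cdots$, equal to $\{x\}$ from some index $T$ on, with
\begin{equation}\label{eq:chain}
	K^t \subseteq \Phi_w(K^{t+1}) \qquad \text{for all } t.
\end{equation}
\end{lemma}

\begin{proof}
Since $x \in \Phi_w(\{x\})$, the boxes $V^k = \Phi_w^k(\{x\})$ increase, and they are open for $k \geq 1$. Each $b \in V_{-i}$ lies in some $V^k_{-i}$, so $\Phi_w(V) = V$. This gives the inequality on $(A_i \setminus V_i) \times V_{-i}$, and continuity extends it to the closure.

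If $V = A$, then $V^T = A$ for some $T$ by compactness. Put $L^T = A$. Given a compact box $L^{k+1} \subseteq V^{k+1}$, each $L^{k+1}_i$ is covered by finitely many of the open sets $\{ a : u_i(a,b) < w_i \}$ with $b \in V^k_{-i}$. The coordinates of these $b$ and of $x$ span a finite box $L^k \subseteq V^k$ with $L^{k+1} \subseteq \Phi_w(L^k)$. We end with $L^0 = \{x\} \subseteq \Phi_w(L^0)$. Take $K^t_i = \bigcup_{k \leq T-t} L^k_i$ for $t \leq T$, and $K^t = \{x\}$ afterwards.
\end{proof}

\begin{theorem}\label{thm:duality}
In a game with compact metric action spaces and continuous payoffs, the following are equivalent for an outcome $x$.
\begin{enumerate}
	\item $x$ is sustainable.
	\item $x$ has no trap.
	\item For every $\eps > 0$, $x$ is the outcome of a responsive $\eps$-equilibrium over streams.
	\item For every $\eps > 0$, $x$ is the outcome of an $\eps$-equilibrium over the upper spaces.
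\end{enumerate}
\end{theorem}

\begin{proof}
Each of 3 and 4 implies 1.

Suppose that $V$ is a trap for $x$. By compactness its inequalities hold with a uniform margin $\delta > 0$. Take an $\eps$-equilibrium with outcome $x$, over any presentations. The compact sets $\den{d^t}$ decrease from $A$ to $\{x\}$, so for some $t$ we have $\den{d^t} \not\subseteq V$ and $\den{d^{t+1}} \subseteq V$. Choose $i$ and $a \in \den{d^t_i} \setminus V_i$. Lemma \ref{lem:last} gives $b \in V_{-i}$ with $u_i(a,b) \leq u_i(x) + \eps$, so $\eps \geq \delta$. Thus 1 implies 2.

Assume 2, and put $w_i = u_i(x) + \eps$. The box $V$ of lemma \ref{lem:dichotomy} is not a trap, so it equals $A$ and we obtain boxes satisfying \eqref{eq:chain}. They form a $w$-ladder, so proposition \ref{prop:ladder} gives 3.

For 4, let $\sigma_j(d_{-j}) = K^{t+1}_j$, where $t$ is the largest index in $\{0, \dots, T\}$ such that $d_i \subseteq \Phi_w(K^{t+1})_i$ for all $i \neq j$. The index $0$ always qualifies and each condition is Scott-open, so $\sigma_j$ is Scott-continuous. By \eqref{eq:chain} and induction, $x \in \den{d^t} \subseteq K^t$ for all $t$, so the outcome is $x$. Suppose $i$ plays $\{a\}$, and let $t \leq T$ be largest with $a \in \Phi_w(K^{t+1})_i$. The response of every other player $j$ contains $K^{t+1}_j$, so $k_i(\{a\}) < w_i$. Now apply lemma \ref{lem:total}.
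\end{proof}

\begin{proposition}
The set of sustainable outcomes is closed and nonempty. If the $A_i$ are finite, it is the set of outcomes of exact equilibria, and it can be computed in polynomial time from a rational payoff table.
\end{proposition}

\begin{proof}
Because of the uniform margin, a trap for $x$ is a trap for all nearby outcomes. For nonemptiness choose $x_1, \dots, x_n$ in turn, with $x_i$ maximising $\min_b u_i(x_1, \dots, x_i, b)$, where $b$ ranges over the actions of the later players. This maximum is at most $u_i(x)$. If $V$ were a trap and $i$ the last player with $V_i \neq A_i$, any action outside $V_i$ would exceed the maximum.

If the $A_i$ are finite, take $\eps$ smaller than every nonzero difference of payoffs. Then $\eps$-equilibria are exact, and $\Phi_w$ for $w_i = u_i(x) + \eps$ does not depend on $\eps$. So $x$ is sustainable exactly when the iteration in lemma \ref{lem:dichotomy} reaches $A$. This iteration stabilises within $\sum_i |A_i|$ steps.
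\end{proof}

\section{From fixpoints to the core}

Proposition \ref{prop:block} and theorem \ref{thm:duality} show that on connected action spaces every outcome in the $\alpha$-core is sustainable. In contribution games there is a converse, and we recover the blocking condition of Matthews' undercore \cite{Mat}.

\begin{proposition}
Suppose that $A_i = [0, c_i]$, and that $u_i$ is nonincreasing in $a_i$ and nondecreasing in the other actions. Then $x$ is sustainable if and only if no coalition $S$ blocks it with an action $a_S \leq x_S$.
\end{proposition}

\begin{proof}
Suppose $a_S \leq x_S$ blocks $x$. Then $u_i(a_S, 0) > u_i(x)$ for $i \in S$, which forces $a_i < x_i$. By monotonicity, the box with $V_i = (a_i, c_i]$ for $i \in S$ and $V_i = A_i$ otherwise is a trap. Conversely, if $V$ is a trap and $a \notin V_i$, then $u_i(a, x_{-i}) > u_i(x)$ and so $a < x_i$. Hence the action found in proposition \ref{prop:block} lies below $x_S$.
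\end{proof}

Exact equilibria take more work. The chains \eqref{eq:chain} for different $\eps$ need not fit together, since a finer chain may use punishments that a coarser one has already discarded.

\begin{definition}
An outcome $x$ is in the \emph{strict core} if for every nonempty $S \subseteq N$ and $a_S \in A_S$, other than $S = N$ and $a_S = x$, there are $i \in S$ and $b \in A_{N \setminus S}$ with $u_i(a_S, b) < u_i(x)$.
\end{definition}

With two players this says that each receives more than her maxmin payoff, and that no other outcome is at least as good for both.

\begin{theorem}\label{thm:exact}
Suppose that the $A_i$ are compact convex subsets of normed spaces. Then every outcome in the strict core is the outcome of a responsive exact equilibrium over streams.
\end{theorem}

We look for a ladder made of balls. We show that at every nontrivial vector of radii some ball can safely grow, and then run this growth backwards for an infinite time. The second step is the connecting orbit argument of Dancer and Hess \cite{DH}. Similar paths occur in small-gain theorems \cite{DRW}.

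\begin{proof}
Let $x$ be in the strict core and $w = u(x)$. By proposition \ref{prop:ladder} it suffices to find a $w$-ladder. Put $R_i = \max_{a \in A_i} \| a - x_i \|$ and $Q = \prod_i [0, R_i]$, with the supremum metric. The strict core condition implies $R \neq 0$. For $s \in Q$ let $B(s)$ be the box with factors $\{ a \in A_i : \| a - x_i \| \leq s_i \}$, and define
\[ G_i = \{ s \in Q : \text{every } a \in A_i \text{ with } \| a - x_i \| = s_i \text{ lies in } \Phi_w(B(s))_i \}. \]

Each $G_i$ is open in $Q$. Indeed, suppose $s^k \to s$ with $s^k \notin G_i$. Choose $a^k$ at distance $s^k_i$ from $x_i$ with $u_i(a^k, -) \geq w_i$ on $B(s^k)_{-i}$, and pass to a subsequence with $a^k \to a$. By convexity every point of $B(s)_{-i}$ is a limit of points of $B(s^k)_{-i}$, so $a$ shows that $s \notin G_i$.

The strict core condition for $S = \{i\}$ gives $R \in G_i$. So there is $\delta > 0$ such that $O = \{ s \in Q : s_i \geq R_i - \delta \text{ for all } i \}$ lies in every $G_i$ and does not contain $0$.

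Put $G_i' = \{ s \in G_i : s_i < R_i \}$. These open sets cover $Q \setminus \{0, R\}$. To see this, suppose that $s \neq R$ lies in none of them, and let $S = \{ i : s_i < R_i \}$. For $i \in S$ choose $a_i \notin \Phi_w(B(s))_i$ at distance $s_i$ from $x_i$. Since $B(s)_j = A_j$ for $j \notin S$, we have $u_i(a_S, b) \geq w_i$ for all $i \in S$ and $b \in A_{N \setminus S}$. Hence $S = N$ and $a_S = x$, so $s = 0$.

Define a continuous map $F : Q \to Q$ by
\[ F(s)_i = s_i + \tfrac12 \dist(s, Q \setminus G_i'). \]
It lands in $Q$ because the distance is at most $R_i - s_i$. We have $F(s) \geq s$, and by the covering property $F$ has no fixpoints outside $\{0, R\}$. Consequently the orbit of every nonzero point increases to $R$, and enters $O$.

Call a pair $s \geq s'$ a \emph{step} if, whenever $s_i > s_i'$, we have $(r, s'_{-i}) \in G_i$ for all $r \in [s_i', s_i]$. For a step,
\[ \cl{B(s)_i \setminus B(s')_i} \subseteq \Phi_w(B(s'))_i \qquad \text{for all } i. \]
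The pair $F(s) \geq s$ is always a step, and so is $R \geq s$ for $s \in O$. It remains to find a sequence of steps $R = s^0 \geq s^1 \geq \cdots$ converging to $0$, since then $B(s^t)$ is a ladder.

If $F(0) \neq 0$, follow the orbit of $0$ until it enters $O$, append $R$, reverse this list and continue it with zeros. If $F(0) = 0$, choose nonzero points $z_k \to 0$, and let $m_k$ be the first time the orbit of $z_k$ enters $O$. Each iterate of $F$ is continuous and fixes $0$, and $O$ is closed, so $m_k \to \infty$. Along a diagonal subsequence the limits
\[ s^t = \lim_k F^{m_k + 1 - t}(z_k) \qquad (t \geq 1) \]
all exist. They satisfy $s^1 \in O$ and $F(s^{t+1}) = s^t$, so they decrease to a fixpoint of $F$. The point $s^2$ is a limit of points outside the neighbourhood $O$ of $R$, so $s^2 \neq R$. The fixpoint is therefore $0$.
\end{proof}

\section{Efficiency}

An outcome is \emph{Pareto efficient} if no outcome is at least as good for everybody and better for somebody. Scarf \cite{Sca71} proved that the $\alpha$-core is nonempty when the $A_i$ are compact convex subsets of Euclidean spaces and each $u_i$ is continuous and quasiconcave on $A$. The $\alpha$-core is closed under Pareto improvement, so these games have an efficient sustainable outcome for any number of players.

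Without quasiconcavity the $\alpha$-core can be empty. Let three players, numbered modulo 3, each name a partner, and allow mixed strategies. If $i$ and $i+1$ name each other they receive $3$ and $2$ respectively, and all other payoffs are $0$. An unblocked outcome has $u_i \geq 3$ or $u_{i+1} \geq 2$ for every $i$. The total is at most $5$, so some $u_i = 3$. Then $i$ and $i+1$ are paired with certainty, and $\{i+1, i+2\}$ blocks.

A trap carries more information than a blocking coalition, however, and with three players this is enough.

\begin{theorem}\label{thm:three}
If $n \leq 3$ and the action spaces are connected, some sustainable outcome is Pareto efficient.
\end{theorem}

We use Scarf's theorem on balanced games \cite{Sca67}. A family of coalitions is \emph{balanced} if it carries nonnegative weights that sum to $1$ over the coalitions containing any given player. For each nonempty $S \subseteq N$ let $W(S) \subseteq \R^N$ be nonempty, closed and bounded above in the coordinates in $S$. Suppose that $w' \in W(S)$ whenever $w \in W(S)$ and $w'_S \leq w_S$, and that $\bigcap_{S \in \mathcal B} W(S) \subseteq W(N)$ for every balanced $\mathcal B$. The theorem says that some point of $W(N)$ is interior to no $W(S)$.

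\begin{proof}
Let $W(N) = \{ w : w \leq u(z) \text{ for some } z \in A \}$, and let $W(\{i\})$ be the set of $w$ with $w_i \leq \max_a \min_b u_i(a,b)$. A \emph{cut} of $A_i$ is a pair $(I_i, O_i)$ of closed sets that cover $A_i$ and have a common point. When $n = 3$, let $W(\{i,j\})$ be the closure of the set of $w$ for which there are cuts of $A_i$ and $A_j$ such that, whatever the third player does,
\[ u_i \geq w_i \text{ on } O_i \times I_j \qquad \text{and} \qquad u_j \geq w_j \text{ on } I_i \times O_j. \]

All of Scarf's hypotheses are immediate except the one on balanced families. On at most three players, a balanced family contains either a partition of $N$ or all three pairs. Let $w$ lie in $W(S)$ for each member $S$ of such a subfamily. Since $W(N)$ is closed, we may lower $w$ slightly and assume that the cuts exist. For a partition into proper coalitions, let each single player use a maxmin action and each member of a pair play in $I_i \cap O_i$. This gives $w \in W(N)$.

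For the three pairs, player $i$ has a cut $(I_i^+, O_i^+)$ for $\{i, i+1\}$ and a cut $(I_i^-, O_i^-)$ for $\{i-1, i\}$. If every $I_i^+ \cap O_i^-$ is nonempty, choose $z_i$ in it. Then the inequality for $\{i-1, i\}$ gives $u_i(z) \geq w_i$ for each $i$. Otherwise $I_i^+ \subseteq I_i^-$ for some $i$, and we choose
\[ z_i \in I_i^+ \cap O_i^+, \qquad z_{i+1} \in I_{i+1}^- \cap O_{i+1}^-, \qquad z_{i-1} \in O_{i-1}^+. \]
The inequalities for $\{i, i+1\}$ take care of both its members. Since $z_i \in I_i^-$, the inequality for $\{i-1, i\}$ takes care of $i-1$. Again $w \in W(N)$.

Let $w$ be given by Scarf's theorem, and let $x$ maximise $\sum_i u_i$ subject to $u(x) \geq w$. Then $x$ is Pareto efficient. Suppose that it has a trap $V$, and let $S = \{ i : V_i \neq A_i \}$. If $S$ is $N$ or a singleton, proposition \ref{prop:block} shows that $w$ is interior to $W(S)$. Otherwise $S$ is a pair. By connectedness $(\cl{V_i}, A_i \setminus V_i)$ is a cut for each $i \in S$, and the uniform margin of the trap again makes $w$ interior to $W(S)$. So $x$ has no trap.
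\end{proof}

\begin{theorem}\label{thm:four}
For every $n \geq 4$ there is a game with $A_i = [0,1]$ and continuous payoffs in $[-1,4]$ such that, for every sustainable outcome, some other outcome gives every player at least $\frac12$ more.
\end{theorem}

\begin{proof}
First let $N = \mathbb Z / 4$. For $k \in N$ choose open intervals $J_k \subset [0,1]$ with disjoint closures and points $p_k \in J_k$, and put $y^k = (p_k, p_k, p_k, p_k)$. Let $\ell_i^k \in \{0,1,2,3\}$ represent $k - i$. Say that player $j$ \emph{joins} $k$ at $z$ if $j \neq k$ and $z_j \in \cl{J_k}$. We give player $i$ the following closed sets, each with a reward:
\begin{itemize}
	\item $Z_i = \{ z : z_i = p_i \}$, with reward $0$;
	\item for $k \neq i$, the set $Z_i^k$ of those $z$ at which $z_i \notin J_k$ and both players outside $\{i,k\}$ join $k$, with reward $\ell_i^k$;
	\item each $\{y^k\}$, with reward $\ell_i^k - \frac12$ if $k \neq i$ and reward $4$ if $k = i$.
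\end{itemize}
There are finitely many of these sets. So by compactness there is $\delta > 0$ such that, for every $z$, all the sets at distance less than $\delta$ from $z$ have a common point $z'$. We also take $\delta$ small enough that the $\delta$-ball about $y^k$ lies in $J_k^4$. Let $u_i(z)$ be the maximum of $-1$ and the numbers
\[ \operatorname{reward}(Z) - 5 \dist(z, Z) / \delta, \]
where $Z$ ranges over the sets of player $i$. On each of these sets $u_i$ is at least the reward. On the other hand, $u_i(z)$ is at most the largest reward of a set of player $i$ at distance less than $\delta$ from $z$, and is $-1$ if there is none.

Let $z$ be sustainable. Then $u_i(z) \geq 0$ for all $i$, since otherwise $\{ a \in A : a_i \neq p_i \}$ is a trap. Suppose that $z$ is at distance less than $\delta$ from $y^k$, so that $z' = y^k$. For $i \neq k$, the only set of player $i$ containing $y^k$ is $\{y^k\}$, so $u_i(z) \leq \ell_i^k - \frac12$. The rewards on the $Z_i^k$ then make $\{ a \in A : a_i \in J_k \text{ for all } i \neq k \}$ a trap. Hence $z$ is close to no $y^k$. It follows that for every $i$, the point $z'$ lies in a set $Z_i$ or $Z_i^k$ whose reward is at least $u_i(z)$.

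Call $k$ \emph{active} if $z' \in Z_i^k$ for some $i$. Suppose that $k \neq l$ are both active. Then at $z'$ exactly two players $j, j'$ join $k$, and the other two join $l$. Player $j$ does not play $p_j$, and $l$ is the only index joined by two players other than her. So $z' \in Z_j^l$, and likewise $z' \in Z_{j'}^l$. In particular neither $j$ nor $j'$ is $l$, so player $l$ joins $l$, which is impossible.

Thus at most one index is active, and for some $k$ we have $u_i(z) \leq \ell_i^k$ for all $i$. For $i \neq k+1$,
\[ u_i(y^{k+1}) \geq \ell_i^{k+1} - \tfrac12 = \ell_i^k + \tfrac12, \]
while $u_{k+1}(y^{k+1}) \geq 4 = \ell_{k+1}^k + 1$. So $y^{k+1}$ is the required improvement.

For $n > 4$, add players whose actions are irrelevant and whose payoff is $u_1$. The traps above remain traps when multiplied by the new action spaces.
\end{proof}

\section{Mixed strategies}

Now let $A_i$ be the simplex of mixed strategies over a finite set $M_i$, with multilinear payoffs. A move is then partial information about a mixed strategy. Sustainability quantifies over all domains and all continuous strategies, and even traps range over all open sets. However, it is enough to know what happens on the edges of the simplices.

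\begin{theorem}\label{thm:mixed}
In the mixed extension of a finite game, the sustainable outcomes form a semialgebraic set. Given a rational payoff table and a rational outcome $x$, it is decidable in polynomial space whether $x$ is sustainable.
\end{theorem}

\begin{proof}
Let $E_i$ be the union of the vertices and edges of $A_i$. Any set $Y = \Phi_w(V)_i$ is a union of open half-spaces intersected with $A_i$. So $A_i \setminus Y$ is convex, and
\begin{equation}\label{eq:edges}
	Y \subseteq \conv(Y \cap E_i).
\end{equation}
Indeed, if $b \in V_{-i}$ witnesses $q \in Y$, then $q$ lies in the polytope $\{ q' \in A_i : u_i(q', b) \leq u_i(q, b) \} \subseteq Y$. This is a simplex cut by one inequality, so its vertices lie in $E_i$.

A \emph{marking} consists of nonempty sets $D_i \subseteq M_i$, and a marked point on the edge $[m, m']$ for each $m \in D_i$ and $m' \in M_i \setminus D_i$. Let $P_i$ consist of $D_i$ and the marked points of $A_i$, and let $P_i'$ consist of $M_i \setminus D_i$ and the same marked points. We claim that $x$ has a trap if and only if there are a marking and an $\eps > 0$ such that, with $w_i = u_i(x) + \eps$,
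\begin{enumerate}
	\item[(a)] $u_i(q, b) \geq w_i$ for all $i$, $q \in P_i'$ and $b \in P_{-i}$;
	\item[(b)] $x_i \in \conv P_i$ for all $i$;
	\item[(c)] for some $i$ and some $q \in A_i$, we have $u_i(q, b) \geq w_i$ for all $b \in P_{-i}$.
\end{enumerate}

Suppose that $x$ has a trap, with margin $\eps$. Then $\Phi_w$ maps the trap into itself, so the box $V = \Phi_w(V)$ of lemma \ref{lem:dichotomy} is not $A$. Let $D_i = M_i \cap V_i$, which is nonempty because $A_i \setminus V_i$ is convex. On each edge $[m, m']$ as above, mark the point outside $V_i$ nearest to $m$. Then $P_i \subseteq \cl{V_i}$ and $P_i' \cap V_i = \varnothing$, so lemma \ref{lem:dichotomy} gives (a) and (c). Convexity of $A_i \setminus V_i$ also gives $V_i \cap E_i \subseteq \conv P_i$, so (b) follows from \eqref{eq:edges}.

Conversely, given such a marking, let $H = \prod_i \conv P_i$ and $V = \Phi_w(H)$. By (b), $x \in V$. By multilinearity the inequalities in (a) and (c) extend to all $b \in H_{-i}$. Hence $V \neq A$, and $V_i$ is disjoint from $\conv P_i'$. Since $E_i \subseteq \conv P_i \cup \conv P_i'$, we get $V_i \cap E_i \subseteq H_i$, and so $V \subseteq H$ by \eqref{eq:edges}. Therefore $u_i \geq w_i$ on $(A_i \setminus V_i) \times \cl{V_{-i}}$, and $V$ is a trap.

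For each choice of the $D_i$, conditions (a)--(c) form an existential formula over the reals, so the first statement follows from the Tarski--Seidenberg theorem. Since $|P_i|, |P_i'| \leq |M_i|^2$, the size of the formula is polynomial in the size of the payoff table. We can enumerate the $D_i$ in polynomial space, and the existential theory of the reals is in PSPACE \cite{Can}.
\end{proof}

\section{Rewiring the diagram}

Replace $\pi$ by the wiring of a directed graph $G$ on $N$ without self-loops, in which an edge $i \to j$ means that $j$ observes $i$. Strategies may now depend only on observed moves, and we define sustainability \emph{on $G$} accordingly. For a strongly connected component $C$, let $D$ be the set of players outside $C$ that are reachable from it, and let $E$ be the remaining players. Given $x$, put
\[ u_i^C(a_C) = \min_{b \in A_D} u_i(a_C, b, x_E) \qquad (i \in C). \]
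A \emph{trap in $C$} is an open box $V \subsetneq A_C$ containing $x_C$ such that $u_i^C > u_i(x)$ on $(A_i \setminus V_i) \times \cl{V_{C \setminus \{i\}}}$ for all $i \in C$.

\begin{theorem}\label{thm:graph}
An outcome $x$ is sustainable on $G$ if and only if it has no trap in any strongly connected component of $G$.
\end{theorem}

\begin{proof}
Take an $\eps$-equilibrium with outcome $x$ and a component $C$. Players in $E$ observe only each other, so their moves are unaffected by deviations in $C$. Players in $C$ do not observe $D$. Fix the moves of $E$ at their values in the play, and iterate the strategies of $C$ from $\bot$. By Beki\'c's lemma the iterates $d^t$ converge to the moves of $C$ in the play. For $i \in C$, the induction in lemma \ref{lem:last} gives
\[ \den{\rho_i(d_i^t)} \subseteq \den{d^{t+1}_{C \setminus \{i\}}} \times A_D \times \{x_E\}. \]
As in that lemma, each $a \in \den{d_i^t}$ then has some $b \in \den{d^{t+1}_{C \setminus \{i\}}}$ with $u_i^C(a,b) \leq u_i(x) + \eps$. Applying this at the step where the iterates enter a trap in $C$, we see that $\eps$ is at least the margin of the trap.

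Conversely, suppose there are no traps, and put $w_i = u_i(x) + \eps$. Since $u_i^C(x_C) < w_i$, lemma \ref{lem:dichotomy} gives a chain \eqref{eq:chain} for each of the games $u^C$. (Its proof also applies to one player.) Run these chains one after another, putting each component before those reachable from it. We obtain decreasing boxes $K^t$, starting at $A$ and eventually equal to $\{x\}$. For each $a \in K_i^t$ there is $b \in K_{-i}^{t+1}$ with $u_i(a,b) < w_i$, and with $b_j = x_j$ for all $j$ not reachable from $i$. Until the component of $i$ has finished this follows from \eqref{eq:chain}, because later components have not yet started. Afterwards $a = x_i$ and we take $b = x_{-i}$.

Use streams, and let the \emph{script} of $j$ be the stream whose $m$th entry is $K_j^{\lfloor m/n \rfloor}$. Player $j$ writes entry $m+1$ of her script once everybody she observes has written the first $m$ entries of theirs. The play consists of the scripts, so the outcome is $x$. Suppose that a move of $i$ denotes $\{a\}$ and has a longest common prefix of finite length $m$ with her script. Then $a \in K_i^t$ for $t = \lfloor m/n \rfloor$. A player $j$ reachable from $i$ writes at most $m + n - 1$ entries, so her move denotes a superset of $K_j^{t+1}$. The move of every remaining player $j$ denotes a set containing $x_j$. So $i$ receives less than $w_i$, and lemma \ref{lem:total} finishes the proof.
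\end{proof}

These equilibria punish by stalling. We do not claim that they can be made responsive on a general graph.

\section{A public good}

Three players each contribute $a_i \in [0,6]$, and
\[ u_i(a) = a_1 + a_2 + a_3 - \tfrac12 a_i^2. \]
Without feedback, contributing $1$ is dominant and everybody receives $\frac52$. The efficient outcome $(3,3,3)$ gives everybody $\frac92$.

Present $[0,6]$ by its closed subintervals, and define a continuous nondecreasing function by
\[ f(a) = \begin{cases}
	2 &\text{if } a \leq 1 \\
	a + \frac14 (3-a)^2 &\text{if } 1 \leq a \leq 3 \\
	3 &\text{if } a \geq 3.
\end{cases} \]
On observing $[l, r]$ and $[l', r']$, each player plays $[f(\min(l, l')), f(\min(r, r'))]$. Her successive moves are $[0,6]$, $[2,3]$, $[\frac94, 3], \dots$, which converge to $[3,3]$. If one player deviates to the action $a$, both endpoints of the others' intervals converge to the unique fixpoint of $c \mapsto f(\min(a,c))$, which is $f(a)$. The deviator receives $a + 2f(a) - \frac12 a^2$. This equals $\frac92$ on $[1,3]$ and is smaller elsewhere. So we have a responsive exact equilibrium.

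No exact equilibrium over any presentations reaches $(3,3,3)$ in finitely many steps. Suppose that $\den{d^{t+1}} \subseteq [3,6]^3$. By lemma \ref{lem:last}, every $a \in \den{d_i^t}$ satisfies $a + 6 - \frac12 a^2 \leq \frac92$, so $a \geq 3$. Working backwards we would get $\den\bot \subseteq [3,6]^3$, which is false.

Now consider $x = (\frac92, \frac92, \frac95)$. It is efficient, because it maximises $\frac29 u_1 + \frac29 u_2 + \frac59 u_3$. The first two players receive $\frac{27}{40}$ and the third more than $9$, all strictly above the minmax value $\frac12$. Programs that compare source code could therefore enforce it. But $(1,6] \times (1,6] \times [0,6]$ is a trap: once one of the first two players is committed to contributing at least $1$, the other receives at least $1$ from any contribution in $[0,1]$. So $x$ is not sustainable.

\end{document}
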